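# EXACT TRUNCATION FORMULAS FOR PROJECTION ONTO POLYHEDRAL TANGENT CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Setting negative components to zero does not, by itself, project a gradient onto a tangent cone. We ask whether finitely many such truncations can do so, when they are interleaved with projections onto the equality constraints and combined with scalar coefficients fixed in advance. They can, for every cone cut from a subspace by $d$ sign constraints, and the number of operations is bounded in terms of $d$ alone. This follows from an analogue of the Cayley–Hamilton theorem for linear complementarity problems. It holds for P-matrices, and for symmetric positive semidefinite matrices with right-hand side in the range. For an $n\times n$ matrix, $2n^2$ parallel rounds of multiplication suffice, and some P-matrices require $n^2/6$. For tangent cones of the simplex the optimal number of rounds is $2d/3+O(1)$. The general bound on the total number of operations is not explicit, and the result fails for affine equality constraints.

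## Section 1. Formulation of the Truncation Problem

Let $L$ be a subspace of $\mathbb R^n$, let $D$ be a set of $d\ge1$ indices, and put

$$T=\{v\in L\mid v_i\ge0\text{ for }i\in D\}.$$

Write $y(q)$ for the point of $T$ nearest to $q$. Let $\Pi$ be the orthogonal projection onto $L$. Let $R$ be the *truncation* which replaces $v_i$ by $\max(v_i,0)$ for $i\in D$ and leaves the other components alone.

A *truncation formula* in a matrix $M$ is a finite list of vectors. The first is the input and the last is the output. Each vector after the first is

$$\alpha u+\beta v,\qquad Mu,\qquad\text{or}\qquad Ru,$$

where $u,v$ are specified earlier members of the list. The scalars $\alpha,\beta$ do not depend on the input. The *length* is the number of operations. The number of *passes* is the largest number of multiplications by $M$ along a chain of dependent operations, so independent multiplications may share a pass.

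> **Problem T:** Find a truncation formula in $\Pi$ whose output is $y(q)$ for every input $q\in\mathbb R^n$.

The problem is suggested by the report of Mohammed, Hummel and Zucker [1]. There $L=\{v\mid\sum v_i=0\}$, and $T$ is the tangent cone of the simplex at a point whose zero components are indexed by $D$. Their Problem P asks for the normalization of $y(q)$. They observe that the "truncation method" fails to solve it, and they give a loop which identifies the correct face by tests, in at most $d+1$ passes. Problem T asks whether the rejected method can be repaired without any tests.

We shall reduce it to the linear complementarity problem. Here $\wedge$ denotes the componentwise minimum.

> **Problem C:** Given $b$, find $\lambda$ such that $\lambda\wedge(M\lambda-b)=0$.

Formulas for Problem C truncate every component, and we then write $u^+$ for $Ru$. Componentwise maxima and minima are available at no cost in passes, since $\max(u,v)=u+(v-u)^+$.

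Call $M$ *admissible* if all its principal minors are positive (a P-matrix), or if it is symmetric with nonnegative principal minors (positive semidefinite). The second class contains the matrices which arise on dualizing Zoutendijk's direction-finding problem over a polyhedral cone [2].

## Section 2. Solution Methodology

By the Cayley–Hamilton theorem, the solution of a nonsingular system $M\lambda=b$ is a fixed linear combination of $b,Mb,\dots,M^{n-1}b$. Problem C is harder because its solution involves the inverse of a principal submatrix, and the submatrix changes with $b$. A formula has no operation for selecting a submatrix, or even a single component.

We nevertheless prove the following.

- For admissible $M$, one formula gives $M\lambda$ for all $b$ in the range of $M$. For a P-matrix it gives $\lambda$ itself. It has at most $2n^2$ passes, and its length is bounded in terms of $n$, however ill-conditioned $M$ may be (Theorem 1). Problem T therefore always has a solution.
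- For the simplex, the least number of passes lies between $2\lfloor d/3\rfloor$ and $2\lceil d/3\rceil+3$ (Proposition 1 and Theorem 2).
- When $6$ divides $n$, some P-matrix requires at least $n^2/6$ passes (Theorem 3).
- Problem T may have no solution when $L$ is replaced by an affine subspace (Proposition 2).

The classical finite methods depend on tests. This is true of pivoting [3], of the loop in [1], and of Michelot's similar loop [4], whose worst case is discussed by Condat [5]. Dykstra's method [6] uses only our operations, but in general it reaches the answer only in the limit. Bauschke, Burachik, Herman and Kaya [7] give special conditions under which it terminates, and exhibit nontermination and stalling for a line and a square.

A truncation formula is also a ReLU message-passing network, with aggregation matrix $M$ and no biases. Every continuous piecewise linear map is computed by some ReLU network [8], but that theorem permits arbitrary weight matrices, which address components individually. For quadratic programs, message-passing networks are known to reproduce convergent iterations [9, 11], and to approximate solutions outside a set of small probability [10, 11]. Those networks treat many matrices with the same weights. Our coefficients depend on $M$, and in return the answer is exact on an entire unbounded space of inputs. We know of no earlier result of this kind for general admissible matrices.

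The general proof first finds a formula that is correct at two given inputs, over an arbitrary ordered field. It borrows three ideas: Murty's induction for principal pivoting [12], the use of ultraproducts to obtain uniform bounds, as in [13], and the max–min construction in Stone's lattice approximation theorem [14].

We begin with the simplex, where the construction is explicit. For any $D$, the map $E$ which sets the components outside $D$ to zero costs no passes, because

$$Eu=2u+R(-u)-Ru. \tag{1}$$

## Section 3. The Truncation Algorithm for the Simplex

Let $L=\{v\mid\sum v_i=0\}$ and $m=n-d\ge1$. Define

$$f(t)=\sum_{i\notin D}(q_i-t)+\sum_{i\in D}(q_i-t)^+ .$$

The slopes of $f$ lie between $-n$ and $-m$. If $t^*$ is its root, then $y(q)=R(q-t^*\mathbf 1)$, as in [1].

A formula represents a scalar $t$ by the vector $t\mathbf 1$. One pass gives the sum of the components of any available vector. In particular, it gives $f(t)$ from $t$.

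We first describe an algorithm with tests, and then remove them. It partitions the indices into kept, undecided and dropped sets $I,U,X$. At the start of each step, $\mu_I,\mu_U,\nu$ denote the means of $q$ over $I$, $U$ and $I\cup U$.

0. Let $I$ be the complement of $D$, $U=D$ and $X=\emptyset$. Compute the sums of $q$ over $I$ and $U$.
1. If $q_i>\nu$ for all $i\in U$, output $\nu$ and stop. Otherwise drop every $i\in U$ with $q_i\le\max(\mu_I,\nu)$.
2. If $q_i>\nu$ for all $i\in U$, output $\nu$ and stop. Otherwise:
   - if $f(\mu_U)\le0$, drop every $i\in U$ with $q_i\le\nu$, and keep every $i\in U$ with $q_i\ge\mu_U$;
   - if $f(\mu_U)>0$, drop every $i\in U$ with $q_i\le\mu_U$.
3. Return to step 1.

**Proposition 1.** *The algorithm finds $t^*$ in at most $2\lceil d/3\rceil+1$ passes. Problem T for the simplex has a solution with at most $2\lceil d/3\rceil+3$ passes.*

*Proof.* At the mean of $q$ over any set containing the complement of $D$, the function $f$ is nonnegative. Hence $\mu_I,\nu\le t^*$. By induction, $q_i\le t^*$ on $X$ and $q_i\ge t^*$ on $I\cap D$. Also, values on $X$ are at most those on $U$, which are at most those on $I\cap D$.

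Thus $t^*$ is the root of the strictly decreasing function

$$\tilde f(t)=\sum_{I}(q_i-t)+\sum_U(q_i-t)^+ .$$

When the stopping test succeeds, $\tilde f(\nu)=0$, so the output is correct.

Unless it stops, step 1 removes at least one index from $U$. Afterwards all values on $U$ exceed $\mu_I$, so $\mu_U>\nu$ if $U$ is nonempty. Unless it stops, step 2 removes at least two indices. In its first case it removes two disjoint nonempty sets. In its second case, let $Y$ be the set dropped. Since $\tilde f(\mu_U)>0$,

$$\#I\,(\mu_U-\mu_I)<\sum_U(q_i-\mu_U)^+=\sum_Y(\mu_U-q_i)<\#Y\,(\mu_U-\mu_I),$$

and so $\#Y>\#I\ge1$. Therefore at most $2\lceil d/3\rceil$ steps move indices.

Step 0 takes one pass, by (1). Suppose a threshold $\theta$ moves some indices. Let $A$ be the new set $I\cup U$ if they are dropped, and the new set $I$ if they are kept. The ordering of the values gives $\sum_Aq_i=f(\theta)+\theta\,\#A$. Each step thus needs a single pass, with at most two evaluations of $f$. This proves the first assertion.

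There are finitely many possible records of test outcomes. For each record, all thresholds and the output are fixed linear combinations of earlier sums. We obtain formulas for scalars $\tau_1,\dots,\tau_r$, each with at most $2\lceil d/3\rceil+1$ passes, such that for every $q$ one of them equals $t^*$. Then

$$t^*=\max_j\Big[\tau_j+\min\big(f(\tau_j)/n,\ f(\tau_j)/m\big)\Big].$$

Indeed, the bounds on the slopes show that each bracket is at most $t^*$, with equality when $\tau_j=t^*$.

One more pass evaluates every $f(\tau_j)$. Truncations and (1) then produce $t^*E\mathbf 1$. A last pass gives $t^*\mathbf 1$, and hence $y(q)$. ∎

## Section 4. Proof of the General Formula

Let $K\subseteq F$ be ordered fields, and let $M$ be admissible with entries in $K$. For a set $S$ of indices, $M_{SS}$ is the principal submatrix and $M_{S\bullet}$ consists of the rows in $S$. We use two properties.

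**(a)** If $u_i(Mu)_i\le0$ for all $i$, then $Mu=0$.

**(b)** The matrices $M_{SS}^2$, $M_{SS}$ and $M_{S\bullet}$ have equal rank.

For real P-matrices, (a) is the sign non-reversal property [3] and (b) is immediate. For real semidefinite matrices both follow from a factorization $M=C^TC$. They hold over every ordered field, by Tarski's transfer principle applied to its real closure.

By (b), $M_{SS}$ acts invertibly on the range of $M_{S\bullet}$. The Cayley–Hamilton theorem supplies a polynomial $p_S$ over $K$ with

$$M_{SS}\,p_S(M_{SS})\,M_{S\bullet}=M_{S\bullet}. \tag{2}$$

Call $W\subseteq F^n$ *stable* if it is a vector space over $K$ and is preserved by $M$ and by $u\mapsto u^+$. We shall show that, for $b$ in the range of $M$, a finite-dimensional stable space containing $b$ contains a solution of Problem C.

First suppose that $K$ is *cofinal* in $F$, meaning that each element of $F$ is bounded above by an element of $K$. If $u,v$ belong to a stable space $W$, so does the restriction of $v$ to the support of $u$. For large $\kappa\in K$ this restriction equals

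$$(v^+\wedge\kappa|u|)-((-v)^+\wedge\kappa|u|).$$

The supports of members of $W$ are therefore closed under union, intersection and difference. Call the minimal nonempty supports *blocks*. The blocks are disjoint, each support is a union of blocks, and restriction to a block preserves $W$. Considering the supports of $u^+$ and $(-u)^+$, we see that each $u\in W$ has constant sign (positive, zero or negative) on each block.

**Lemma 1.** *Let $K$ be cofinal in $F$, and let $W$ be stable. Label each block free, fixed or paired, and let $S$ be the union of the blocks that are not fixed. Suppose that $c\in W$ and that $c_S$ is in the range of $M_{S\bullet}$. Then there is $v\in W$ such that, with $s=Mv+c$,*

$$s=0\text{ on free blocks},\qquad v=0\text{ on fixed blocks},\qquad v\wedge s=0\text{ on paired blocks}.$$

*Proof.* We use induction on the number of paired blocks. If there are none, let $E_S$ be restriction to $S$. The vector $v=-p_S(E_SME_S)E_Sc$ lies in $W$, and it is a solution by (2).

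Otherwise choose a paired block $B$. The hypothesis on $c$ survives if we relabel $B$ as fixed or as free. Let $(v,s)$ and $(v',s')$ be the respective solutions. If $s\ge0$ on $B$, or if $v'\ge0$ on $B$, we are finished.

In the remaining case, $s<0$ and $v'<0$ throughout $B$. Put $u=v-v'$, so that $Mu=s-s'$. On $B$ we have $u>0$ and $Mu<0$. On the other paired blocks,

$$u_i(Mu)_i=-v_is_i'-v_i's_i\le0 .$$

At all remaining indices the product is zero. Property (a) gives $Mu=0$, a contradiction. ∎

**Lemma 2.** *Let $K\subseteq F$ be any ordered fields. Let $W$ be stable and of finite dimension over $K$. If $b\in W$ is in the range of $M$, then Problem C has a solution in $W$.*

*Proof.* Define

$$\mathcal O=\{a\in F\mid |a|\le\kappa\text{ for some }\kappa\in K\},\qquad \mathfrak o=\{a\in F\mid |a|<\kappa\text{ for all positive }\kappa\in K\}.$$

The quotient $\bar F=\mathcal O/\mathfrak o$ is an ordered field in which $K$ is cofinal. The residue map $a\mapsto\bar a$ commutes with minima.

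For $x\in W$, write $w=Mx-b$, and call $e=x\wedge w\in W$ the *error* of $x$. Let $\|\cdot\|$ be the maximum norm.

We claim that if $e\ne0$, then some $\hat x\in W$ has an error $\hat e$ with $\|\hat e\|/\|e\|\in\mathfrak o$. The claim proves the lemma. For if $W$ contained no solution, we would obtain infinitely many nonzero errors, each negligible in this sense against its predecessor. These would be linearly independent over $K$.

To prove the claim, divide $W$, $b$ and $x$ by $\|e\|$, so that $\|e\|=1$. Let $J=W\cap\mathcal O^n$. Its image $\bar J\subseteq\bar F^n$ is stable. Let $\Omega$ be the union of the blocks of $\bar J$. By summing absolute values, choose $g\in J$ with $g\ge0$ and $\bar g_i>0$ on $\Omega$.

Both $x_i$ and $w_i$ are at least $-1$, and one of them equals $e_i$. So at most one lies outside $\mathcal O$, and such a one is positive. Call $i\in\Omega$ *free* if $x_i\notin\mathcal O$, *fixed* if $w_i\notin\mathcal O$, and *paired* otherwise.

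For large $\kappa\in K$, put

$$x'=x\wedge\kappa g,\qquad w'=w\wedge\kappa g .$$

These vectors lie in $J$. On $\Omega$, we have $x_i'=x_i$ unless $i$ is free, and $w'_i=w_i$ unless $i$ is fixed. The residue of $(x\wedge(\kappa+1)g)-x'$ lies in $\bar J$, and its support is exactly the set of free indices. That set is therefore a union of blocks. The same argument with $w$ applies to the fixed indices. So the labels are constant on blocks.

Let $S$ consist of the free and paired indices, and put $c=\bar w'-M\bar x'\in\bar J$. Since $b$ is in the range of $M$, the vector $w_S$ is in the range of $M_{S\bullet}$. This range is defined by linear equations over $K$, which are also satisfied by the residue $\bar w_S=\bar w'_S$. Hence $c_S$ is in the range of $M_{S\bullet}$ over $\bar F$.

Lemma 1 now gives $v\in\bar J$ and $s=Mv+c$. Choose $h\in J$ with $\bar h=v-\bar x'$, so that $s=\bar w'+M\bar h$. Put

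$$\hat x=x+h,\qquad \hat w=w+Mh,\qquad \hat e=\hat x\wedge\hat w .$$

There are four kinds of index.

- If $i$ is paired, $\hat x_i$ and $\hat w_i$ have residues $v_i$ and $s_i$, whose minimum is zero.
- If $i$ is free, $\hat x_i$ is positive and outside $\mathcal O$, while $\hat w_i$ has residue $s_i=0$.
- If $i$ is fixed, $\hat w_i$ is positive and outside $\mathcal O$, while $\hat x_i$ has residue $v_i=0$.
- If $i\notin\Omega$, then $e_i$, $h_i$ and $(Mh)_i$ are in $\mathfrak o$, because $e,h,Mh\in J$.

In every case $\hat e_i\in\mathfrak o$, as claimed. ∎

**Theorem 1.** *For every $n$ there is a number $N(n)$ with the following property. For each real admissible $n\times n$ matrix $M$ there is a truncation formula $Z$ in $M$, of length at most $N(n)$ and with at most $2n^2$ passes, such that*

$$MZ(b)=M\lambda$$

*for every $b$ in the range of $M$ and every solution $\lambda$ of Problem C. Its coefficients lie in the field generated by the entries of $M$. If $M$ is a P-matrix, then $Z(b)=\lambda$ for all $b$.*

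*Proof.* Solutions exist, by Lemma 2 with $K=F=\mathbb R$. Applying (a) to the difference of two solutions shows that $M\lambda$ is unique. Since $M$ is invertible on its range, there is a unique $z(b)$ in that range with $Mz(b)=M\lambda$. By (2), with $S$ the set of all indices,

$$z(b)=p_S(M)M\lambda. \tag{3}$$

We construct a formula for $z$.

A *template* is a formula with at most $2n^2$ passes whose coefficients are quotients of integer polynomials in the entries of $M$. There are countably many templates. Consider triples $(M,b,b')$ with $M$ admissible and $b,b'$ in its range. A template *fits* a triple if its denominators do not vanish at $M$, and it outputs $z(b)$ on $b$ and $z(b')$ on $b'$. For each template this is a first-order condition on the triple in the language of ordered fields.

We claim that finitely many templates suffice to fit all real triples. Suppose not. Enumerate the templates, and for each $j$ choose a triple fitted by none of the first $j$. This sequence defines a triple $(M,b,b')$ over a nonprincipal ultrapower $F$ of $\mathbb R$. By Łoś's theorem, $M$ is admissible, $b$ and $b'$ lie in its range, and no template fits.

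Let $K\subseteq F$ be the field generated by the entries of $M$. Define

$$W_j=\{(\Phi(b),\Phi(b'))\mid\Phi\text{ is a formula over }K\text{ with at most }j\text{ passes}\}.$$

These are increasing $K$-subspaces of $F^{2n}$, each closed under truncation, and $(M\oplus M)W_j\subseteq W_{j+1}$.

At a given input, each truncation acts as a diagonal matrix of zeros and ones. Every member of $W_j$ is therefore of the form $(Ab,A'b')$ with $A,A'\in K^{n\times n}$. Thus $\dim_KW_j\le2n^2$, and $W_j=W_{j+1}$ for some $j\le2n^2$.

This $W_j$ contains $(b,b')$ and is stable for the admissible matrix $M\oplus M$. By Lemma 2 it contains a pair of solutions $(\lambda,\lambda')$. By (3) it contains $(z(b),z(b'))$. The formula producing this pair comes from a template that fits, a contradiction. The claim follows.

Now fix a real admissible $M$. Let $\Phi_1,\dots,\Phi_r$ be the formulas given by those templates in the finite collection whose denominators do not vanish at $M$. For $a$ in the range of $M$, put $H(a)=\{j\mid\Phi_j(a)=z(a)\}$. These sets form a finite family $\mathcal H$. By the claim, any two of them intersect. Define, componentwise,

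$$Z(b)=\max_{H\in\mathcal H}\ \min_{j\in H}\Phi_j(b).$$

Each $H\in\mathcal H$ meets $H(b)$, so each minimum is at most $z(b)$. The minimum over $H(b)$ equals $z(b)$. Hence $Z(b)=z(b)$.

Maxima and minima add no passes. The collection of templates depends only on $n$, and $\#\mathcal H\le2^r$, so the length is bounded in terms of $n$. ∎

**Corollary.** *For every $L$ and $D$, Problem T has a solution with at most $2d^2+2$ passes and with length bounded in terms of $d$ alone.*

*Proof.* Let $G$ be the matrix whose columns are the unit vectors indexed by $D$. Put

$$M=(\Pi G)^T(\Pi G)=G^T\Pi G,\qquad b=-G^T\Pi q .$$

Then $M$ is an admissible $d\times d$ matrix, and $b$ is in its range.

Let $\lambda$ solve Problem C, and set $y=\Pi(q+G\lambda)$. Then $G^Ty=M\lambda-b\ge0$, so $y\in T$. For $v\in T$ we have $(q-y)\cdot v=-\lambda\cdot G^Tv\le0$, with equality at $v=y$. Thus $y=y(q)$. Since $M$ and $\Pi G$ have the same kernel,

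$$y(q)=\Pi\big(q+GZ(b)\big).$$

Represent $u\in\mathbb R^d$ by $Gu$. The input $b$ becomes $-E\Pi q$, multiplication by $M$ becomes $E\Pi$, and truncation becomes $R$. Identity (1) completes the proof. ∎

## Section 5. Proof of the Lower Bounds

We use inputs whose components are polynomials in $\varepsilon$, ordered by their values at small $\varepsilon>0$. A formula contains finitely many truncations. For all small $\varepsilon>0$, its real output therefore agrees with its output computed in the ordered space $\mathbb R[\varepsilon]$.

Return to the simplex, and suppose $k=\lfloor d/3\rfloor\ge1$. Put $a_r=\sum_{0\le j<r}\varepsilon^{3j}$. Choose disjoint triples of indices in $D$, numbered $r=0,\dots,k-1$. On triple $r$, give $q$ the values

$$a_r+(m+r+1)\varepsilon^{3r},\qquad a_r+\varepsilon^{3r+1},\qquad a_{r+1}-\varepsilon^{3r+2}. \tag{4}$$

All other components are zero.

Only the first value in each triple exceeds $a_k$. It equals $(m+r+1)a_{r+1}-(m+r)a_r$, so these values sum to $(m+k)a_k$. Hence $t^*=a_k$. Note also that $\sigma=\sum q_i$ has coefficient $1$ at $\varepsilon^{3r+1}$ and $-1$ at $\varepsilon^{3r+2}$, for each $r<k$.

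Let $C_{2r}$ be the union of triples $r,\dots,k-1$. Obtain $C_{2r+1}$ from it by deleting the first two indices of triple $r$. For subscripts below $2k$, define

$$\Gamma_0=\{0\},\qquad \Gamma_{2r+1}=\mathbb R[\varepsilon]_{<3r}+\mathbb R\sigma,\qquad \Gamma_{2r+2}=\mathbb R[\varepsilon]_{<3r+2}+\mathbb R\sigma,$$

where $\mathbb R[\varepsilon]_{<h}$ consists of the polynomials of degree less than $h$. For $j\ge2k$, put $C_j=\emptyset$ and $\Gamma_j=\mathbb R[\varepsilon]$.

Let $V_j$ be the space of vectors with components $\beta_iq_i+\gamma_i$, where $\beta_i\in\mathbb R$, $\gamma_i\in\Gamma_j$, and the pair $(\beta_i,\gamma_i)$ is the same for all $i\in C_j$. The spaces $V_j$ increase with $j$, and $q\in V_0$.

**Lemma 3.** *Truncation preserves $V_j$. The sum of the components of a member of $V_j$ lies in $\Gamma_{j+1}$. Finally, $t^*\notin\Gamma_{2k-1}$.*

*Proof.* For the first assertion it suffices to show, for $j<2k$ and $\gamma\in\Gamma_j$, that $q_i-\gamma$ has constant sign on $C_j$.

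Let $j=2r+1$. On $C_j$, every $q_i$ is congruent to $a_{r+1}$ modulo $\varepsilon^{3r+2}$. No $\gamma\in\Gamma_j$ has this property: its coefficient at $\varepsilon^{3r+1}$ would force the multiple of $\sigma$ to vanish, and its coefficient at $\varepsilon^{3r}$ would then be $0$ rather than $1$. So the differences $q_i-\gamma$ have the same nonzero lowest term. The case $r=k-1$ also shows that $a_k\notin\Gamma_{2k-1}$.

Let $j=2r$. On $C_j$, every $q_i$ exceeds $a_r$ and is congruent to it modulo $\varepsilon^{3r}$. If $\gamma$ is not congruent to $a_r$, the differences again share their lowest term. If it is congruent, then $\gamma=a_r$. This is trivial for $r=0$, and for $r\ge1$ the coefficient at $\varepsilon^{3r-1}$ forces the multiple of $\sigma$ to vanish. All the differences are then positive.

For the second assertion, $\Gamma_{j+1}$ contains $\Gamma_j$, $\sigma$, and every $q_i$ with $i\notin C_j$. It therefore also contains $\sum_{C_j}q_i$. ∎

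**Theorem 2.** *Every solution of Problem T for the simplex has at least $2\lfloor d/3\rfloor$ passes.*

*Proof.* We may assume $k\ge1$. By Lemma 3, $\Pi V_j\subseteq V_{j+1}$, so a formula with $j$ passes maps $q$ into $V_j$. For $i\notin D$ we have $q_i=0$ and $y_i(q)=-t^*$. Thus $t^*\in\Gamma_j$, which requires $j\ge2k$. ∎

**Theorem 3.** *For $n=6k$ there is an $n\times n$ P-matrix for which every truncation formula solving Problem C for all $b$ has at least $n^2/6$ passes.*

*Proof.* We make each summation travel through a long chain of components. Let $d=3k$, write vectors as $(u,h)\in\mathbb R^d\times\mathbb R^d$, and define

$$M(u,h)=\Big(u+h_d\mathbf 1;\ \ h_1-\sum_iu_i,\ \ h_2-h_1,\ \dots,\ h_d-h_{d-1}\Big).$$

The diagonal entries are $1$. Each cycle of nonzero off-diagonal entries visits all the $h$-indices and exactly one $u$-index, and contributes $+1$ to the determinant. A principal minor is therefore $1$ if it omits an $h$-index. Otherwise it is $1$ plus the number of its $u$-indices. So $M$ is a P-matrix.

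Take $b=(q,0)$, where $q$ lists the values (4) with $m=1$. Since $f(t^*)=0$, the solution of Problem C is

$$u_i=(q_i-t^*)^+,\qquad h_1=\dots=h_d=t^* .$$

Restrict the spaces $V_j$ to the indices in $D$. Lemma 3 remains valid for these restrictions. We claim that every vector obtained with at most $s$ passes satisfies

$$u\in V_{\lfloor s/(d+1)\rfloor},\qquad h_l\in\Gamma_{\lfloor(s+d+1-l)/(d+1)\rfloor}\quad(1\le l\le d).$$

These conditions hold for $b$, and they are preserved by linear combinations and truncations. Multiplication by $M$ carries the conditions for $s$ into those for $s+1$. Indeed, the subscript for $h_l$ at stage $s$ equals that for $h_{l+1}$ at stage $s+1$. The subscript for $h_d$ at stage $s$ equals that for $u$ at stage $s+1$. The sum entering $h_1$ is covered by Lemma 3.

To obtain $h_d=t^*$ we need $\lfloor(s+1)/(d+1)\rfloor\ge2k$. Hence $s\ge2k(3k+1)-1\ge n^2/6$. ∎

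The last result shows why the problem is posed on a tangent cone rather than on a polyhedron.

**Proposition 2.** *Let $H=\{v\in\mathbb R^3\mid v_1+v_2-v_3=1\}$. No formula built from fixed linear combinations, projection onto $H$ and $u\mapsto u^+$ gives the projection onto $H\cap\mathbb R^3_+$ for all inputs. Moreover, Theorem 1 does not extend to all $b$ for which Problem C is solvable.*

*Proof.* Let $g=(1,2,3)$ and $a=(1,1,-1)$, so that $g\cdot a=0$. For $t\ge1$, the projection of $-tg$ onto $H\cap\mathbb R^3_+$ is $v=(1,0,0)$. The optimality conditions are verified by

$$v+tg=(1+t)a+\lambda,\qquad \lambda=(0,\ t-1,\ 4t+1).$$

Apply a formula to $-tg$. For all large $t$, each of its vectors has the form $\alpha tg+(\beta,\beta,\gamma)$, with $\alpha,\beta,\gamma$ independent of $t$. Linear combinations and projection onto $H$ preserve this form. So does truncation, as one sees by considering the three possible signs of $\alpha$. A vector of this form cannot equal $v$ for all large $t$.

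For the second assertion, let $M$ be the orthogonal projection onto $a^\perp$, and let $b=tg-a/3$. The displayed $\lambda$ solves Problem C, with $M\lambda-b=v$. For any formula $Z$ and all large $t$, the vector $MZ(b)-b$ has the form above, so it cannot always equal $v$. ∎

Two questions are left open. The proof of Theorem 1 gives no explicit value for $N(n)$, and in particular does not yield a polynomial-time algorithm. Also, the matrix in Theorem 3 is not symmetric, and we do not know whether $O(n)$ passes suffice for positive semidefinite matrices.
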